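\documentclass[12pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\oea}{\mbox{$(1+1)$~EA}\xspace}
\newcommand{\oplea}{\mbox{$(1+\lambda)$~EA}\xspace}
\newcommand{\oclea}{\mbox{$(1,\lambda)$~EA}\xspace}
\newcommand{\om}{\textsc{OneMax}\xspace}
\newcommand{\omt}{\textsc{OneMax$_{(0,1^n)}$}\xspace}

\begin{document}
\sloppy
\title{Short Proofs That Non-Elitism Helps on a Time-Linkage Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The time-linkage problem \omt separates plus selection from comma selection. Zheng, Zhang, Chen, and Yao (GECCO 2021) showed that the \oplea misses its optimum with high probability, whereas the \oclea with $\lambda=c\log_{\frac{e}{e-1}}n$, $c\ge1$, finds it in $O(n^{3+c}\log n)$ expected evaluations. In this work, we give short and self-contained proofs of both statements. For the \oplea, one potential function covers the whole run from every initial state. It bounds the success probability by $O((\log n+\log_n\lambda)/n)$ for every $\lambda$. The explicit form of this bound implies the earlier one and confirms a conjecture of those authors on large offspring populations. For the \oclea, a symmetry argument shows that each return to the all-ones string finds the optimum with probability at least $1/n$. This gives an expected runtime of $O(n^{1+c}\log n)$, which is tight.
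\end{abstract}

\section{Introduction}
In a \emph{time-linkage} problem, earlier solutions affect the value of the present one~\cite{Bosman05}. The benchmark \omt of Zheng, Chen, and Yao~\cite{ZhengCY21} is a minimal example. It counts the ones in the current bit string and subtracts $n$ if the previous string began with a one. They showed that the \oea fails on it with probability $1-o(1)$.

Zheng, Zhang, Chen, and Yao~\cite{ZhengZCY21} then used this benchmark to compare elitist and non-elitist selection. Their main result~\cite[Theorem~6]{ZhengZCY21} states that for $n\ge64$, $\lambda\ge e^e$, and $\ln\lambda\le n^{1/3}$, the \oplea never finds the optimum with probability at least
\begin{equation}
1-3n\left(\frac{2e^2}{n^{2/3}\ln\lambda}\right)^{\ln\lambda}-\frac{3\lambda}{n^{1/3}}-ne^{-n^{1/3}/e}.
\label{eq:old}
\end{equation}
This bound is void once $3\lambda\ge n^{1/3}$, and they conjectured that the failure persists for large $\lambda$, short of extremely large values. The other half of their comparison~\cite[Theorem~10]{ZhengZCY21} states that the \oclea with $\lambda=c\log_{\frac{e}{e-1}}n$, for a constant $c\ge1$, needs $O(n^{3+c}\log n)$ evaluations in expectation.

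We prove both results in a simpler way. For the \oplea, we follow a single quantity, the probability that a uniformly chosen zero of the current string is its first bit. Its expectation starts at no more than $1/n$ and grows by only $O(1/n^2)$ per generation. The run is over after $O(n\log n)$ expected generations, so the expectation stays small. To succeed, however, the algorithm essentially needs the first bit to be among the last few zeros, which makes the quantity large. This gives Theorem~\ref{thm:plus}, which implies~\eqref{eq:old} (Corollary~\ref{cor:old}) and proves the conjecture for all $\lambda=n^{o(n)}$.

For the \oclea, the stored bit has no influence on the search, so all positions play the same role. Whenever the algorithm returns to $1^n$, some bit has just changed from $0$ to $1$, and with probability at least $1/n$ the first bit has. This gives the bound $O(n^{1+c}\log n)$ in Theorem~\ref{thm:comma}, and Theorem~\ref{thm:lower} matches it. The only outside results we use are the additive drift theorem and Wald's equation, and the proof for the \oplea needs neither. The separate result of~\cite{ZhengZCY21} on the compact genetic algorithm is not treated here.

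Section~\ref{sec:pre} fixes the notation and reviews the earlier proofs. Sections~\ref{sec:plus} and~\ref{sec:comma} analyze the \oplea and the \oclea respectively, and Section~\ref{sec:con} concludes.

\section{Preliminaries}
\label{sec:pre}
\subsection{\omt}
Let $n\ge2$ and $\lambda\ge1$ be integers. For $x\in\{0,1\}^n$, we write $|x|$ for its number of ones and $z(x)=n-|x|$ for its number of zeros. Let $H_n=\sum_{a=1}^n1/a\le1+\ln n$.

A \emph{state} is a pair $(b,x)$, where $x\in\{0,1\}^n$ is the current solution and $b\in\{0,1\}$ is the stored first bit of the previous one. The \omt problem~\cite{ZhengCY21} is to maximize
\[
f(b,x)=|x|-nb.
\]
Its unique optimum is $(0,1^n)$.

Both algorithms start in a uniformly random state. In a generation with state $(b,x)$, they create $\lambda$ independent mutants of the parent $x$, each by flipping every bit independently with probability $1/n$. A mutant $u$ is evaluated as $f(x_1,u)$. The \emph{winner} $Y$ is a best mutant, that is, one with the fewest zeros, with ties broken uniformly at random. The two algorithms differ only in when they move to the state $(x_1,Y)$.

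The choice of the winner is \emph{symmetric}: permuting the positions of $x$ permutes the distribution of $Y$ in the same way. We also need two standard estimates for a parent with $a\ge1$ zeros. A mutant flips one zero and nothing else with probability $\frac an(1-\frac1n)^{n-1}\ge\frac a{en}$. With $(1-p)^\lambda\le1/(1+p\lambda)$ for $p\in[0,1]$, this gives
\begin{equation}
\Pr[z(Y)<a]\ge1-\left(1-\frac a{en}\right)^{\lambda}\ge\frac{a\lambda}{en+a\lambda}.
\label{eq:improve}
\end{equation}
A mutant can equal $1^n$ only if it flips all $a$ zeros, so
\begin{equation}
\Pr[Y=1^n]\le\lambda n^{-a}.
\label{eq:jump}
\end{equation}

\subsection{Literature Review on the Existing Proofs}
Three works are closest to ours, and we know of no simpler proof of the two theorems than the original ones.
\begin{itemize}
\item Zheng, Chen, and Yao~\cite{ZhengCY21} identified the two kinds of local optima and bounded the success probability of the \oea by $O(n^{-1/3})$. They treat the initial values of $(b,x_1)$ one by one and cut the run at the time when about $n^{1/3}$ zeros remain.
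\item Zheng, et al.~\cite{ZhengZCY21} carried this plan over to the \oplea. Their proof combines a tail bound on the size of an improvement, three lemmas for the different initial values, a tail bound on the length of the last phase, and a Chernoff bound for the initial string. For the \oclea, they apply Wald's equation to one prescribed way of leaving and re-entering $1^n$, and they rely on the runtime theorem of Rowe and Sudholt~\cite{RoweS14} for \om.
\item Zheng and Yao~\cite{ZhengY23} replaced the weight $-n$ by an arbitrary integer, for randomized local search and the \oea. Their analysis for negative weights again cuts the run at a threshold on the number of zeros.
\end{itemize}
Several of our ingredients come from these works. Lemma~\ref{lem:bit}(a) is the symmetry behind the telescoping products in~\cite[Lemma~4]{ZhengCY21} and~\cite[Lemma~3]{ZhengZCY21}, and those products suggest our potential. Both papers also use that an accepted loss of the first bit requires a second flip. Estimate~\eqref{eq:improve} and the restarts at $1^n$ appear in~\cite{ZhengZCY21}. Further, Lemma~\ref{lem:time} is the usual fitness-level argument for the \oplea~\cite{JansenJW05}, and Lemma~\ref{lem:return} is a crude form of the known analyses of the \oclea on \om~\cite{JagerskupperS07,RoweS14}. All of these ingredients are proved here. What we add is the exchange argument in Lemma~\ref{lem:bit}(b), the single potential that makes the cut and the tail bounds unnecessary, and the symmetry of a whole excursion from $1^n$.

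\section{\oplea Rarely Finds the Global Optimum}
\label{sec:plus}
\subsection{\oplea}
The \oplea~\cite[Algorithm~1]{ZhengZCY21} \emph{accepts} the winner, that is, moves from $(b,x)$ to $(x_1,Y)$, if $f(x_1,Y)\ge f(b,x)$. Otherwise it keeps its state. In particular, the optimum is accepted in the generation in which it is first evaluated. Call $bx_1$ the \emph{pattern} of the state. By the definition of $f$,
\begin{itemize}
\item in patterns $11$ and $00$, the winner is accepted if and only if $z(Y)\le z(x)$;
\item in pattern $10$, it is always accepted, since $|Y|\ge0>|x|-n$;
\item in pattern $01$, it is never accepted, since $|Y|-n\le0<|x|$.
\end{itemize}
Hence the states with pattern $01$ and the state $(1,1^n)$ are never left. We call them \emph{final}. They are the optimum and the two kinds of local optima of~\cite{ZhengCY21}.

\subsection{Convergence Analysis}
We first bound the number $T$ of generations until a final state is reached.

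\begin{lemma}
$E[T]\le2n+2enH_n/\lambda$.
\label{lem:time}
\end{lemma}
\begin{proof}
The pattern can only move forward in the list $11,10,00,01$, and pattern $10$ lasts for one generation. Within each of the patterns $11$ and $00$, the number $a$ of zeros never increases, and by~\eqref{eq:improve} each value $a\ge1$ lasts at most $1+en/(a\lambda)$ generations in expectation. Summing over $a\le n-1$ for pattern $11$ and over $a\le n$ for pattern $00$ gives the claim.
\end{proof}

Next we bound the chance that the winner begins with a zero. Both bounds are proportional to the number of zeros of the winner, a factor that our potential will cancel.

\begin{lemma}
Let the parent $x$ have $a$ zeros, and let $1\le k\le n$.
\begin{itemize}
\item[(a)] If $x_1=0$, then $\Pr[Y_1=0\mid z(Y)=k]\le k/a$.
\item[(b)] If $x_1=1$ and $k\le a$, then $\Pr[Y_1=0\mid z(Y)=k]\le k/(n-1)^2$.
\end{itemize}
\label{lem:bit}
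\end{lemma}
\begin{proof}
We condition on $z(Y)=k$ throughout.

(a) By symmetry, the $a$ zero positions of $x$ are equally likely to be zero in $Y$, and at most $k$ of them are.

(b) Selection looks only at the numbers of zeros, so $Y$ is distributed as a single mutant conditioned on having $k$ zeros. Thus a string with $k$ zeros and Hamming distance $d$ from $x$ has probability proportional to $(n-1)^{-d}$. Let $u$ be such a string with $u_1=0$. Since $x_1=1$ and $k\le a$, there is a position $i$ with $x_i=0$ and $u_i=1$. Take the smallest such $i$ and exchange the entries $1$ and $i$ of $u$. The resulting string $u'$ has $k$ zeros and is closer to $x$ by two, so $\Pr[Y=u]=\Pr[Y=u']/(n-1)^2$. Each $u'$ arises from at most $k$ strings $u$, because $i$ is one of its zero positions. Summing over $u$ proves the claim.
\end{proof}

These two lemmas suffice for the main theorem.

\begin{theorem}
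Let $n\ge2$, $\lambda\ge1$, and $m=1+\lceil\log_n\lambda\rceil$. The probability that the \oplea ever finds the optimum of \omt is at most
\[
\frac mn\left(10+\frac{8eH_n}{\lambda}\right)\le\frac{10m+8eH_n}{n}.
\]
Otherwise it almost surely gets stuck in a local optimum.
\label{thm:plus}
\end{theorem}
\begin{proof}
Define the potential
\[
\varphi(b,x)=
\begin{cases}
1/z(x)&\text{if }x_1=0,\\
1/m&\text{if }(b,x)=(0,1^n),\\
0&\text{otherwise.}
\end{cases}
\]
We claim that a generation starting in a non-final state $(b,x)$ increases $\varphi$ by at most $1/(n-1)^2$ in expectation. Let $a=z(x)$. The value $k=z(Y)$ determines whether $Y$ is accepted, and a rejection leaves $\varphi$ unchanged. So condition on a value $k$ that is accepted. If $k\ge1$, the expected new potential is $\frac1k\Pr[Y_1=0\mid z(Y)=k]$.
\begin{itemize}
\item Let $x_1=1$. Then the pattern is $11$, the old potential is $0$, and $k\le a$. For $k\ge1$, the expected new potential is at most $1/(n-1)^2$ by Lemma~\ref{lem:bit}(b). For $k=0$, the new potential is $0$.
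\item Let $x_1=0$. Then the old potential is $1/a$. For $k\ge1$, the expected new potential is at most $1/a$ by Lemma~\ref{lem:bit}(a). For $k=0$, the new potential is $1/m\le1$. This is an increase only if $a\ge m+1$, and then $k=0$ has probability at most $\lambda n^{-m-1}\le n^{-2}$ by~\eqref{eq:jump}.
\end{itemize}
This proves the claim.

Let $S_t$ be the state after $t$ generations. The first line in the definition of $\varphi$ is the probability that a uniformly chosen zero of $x$ lies at position $1$. The initial string is uniform, so by symmetry this line contributes at most $1/n$ to $E[\varphi(S_0)]$. Hence $E[\varphi(S_0)]\le1/n+2^{-n-1}\le2/n$. Summing the claim over the generations, we obtain for every $t$ that
\[
\frac{\Pr[S_t=(0,1^n)]}{m}\le E[\varphi(S_t)]
\le\frac2n+\sum_{s=0}^{t-1}\frac{\Pr[T>s]}{(n-1)^2}
\le\frac2n+\frac{4E[T]}{n^2}.
\]
Inserting Lemma~\ref{lem:time} and letting $t\to\infty$ gives the first bound. The second follows from $m\le\lambda$, which holds because $n^{\lambda-1}\ge\lambda$. The last statement holds because $T$ is almost surely finite.
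\end{proof}

The main result of~\cite{ZhengZCY21} follows, with two of its three error terms removed.

\begin{corollary}
Let $n\ge64$ and $\lambda\ge e^e$. With probability at least $1-3\lambda/n^{1/3}$, and hence with probability at least~\eqref{eq:old}, the \oplea never finds the optimum of \omt.
\label{cor:old}
\end{corollary}
\begin{proof}
We have $m\le\lambda$, $8e\le2\lambda$, and $\max\{10,H_n\}\le n^{2/3}$. Therefore $10m+8eH_n\le3\lambda n^{2/3}$.
\end{proof}

Note that the success probability in Theorem~\ref{thm:plus} is $O(\log(n)/n)$ for every polynomially bounded $\lambda$, which includes the \oea. It is $o(1)$ for every $\lambda=n^{o(n)}$, which confirms the conjecture stated after~\cite[Theorem~6]{ZhengZCY21}. As anticipated there, some restriction on $\lambda$ is needed. If $\lambda\ge n^n$ and the initial string begins with a zero, then the first generation finds the optimum with probability at least $1-(1-n^{-n})^\lambda\ge1-1/e$. So the exponent $o(n)$ cannot be replaced by $n$.

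\section{Comma Selection Succeeds by Symmetry}
\label{sec:comma}
\subsection{\oclea}
The \oclea~\cite[Algorithm~2]{ZhengZCY21} always moves from $(b,x)$ to $(x_1,Y)$. Its parents therefore form a Markov chain that ignores the stored bit and treats all positions alike. A generation finds the optimum exactly when $x_1=0$ and $Y=1^n$. We let the chain continue afterwards, and we count $\lambda$ evaluations per generation.

The optimum is found with probability $1$ for every $\lambda$, as observed in~\cite[Theorem~7]{ZhengZCY21}. Indeed, from any state, the next two winners are $0^n$ and $1^n$ with probability at least $n^{-2n\lambda}$.

\subsection{Runtime Analysis}
From now on, $c\ge1$ is a constant, $n$ is sufficiently large, and $\lambda=c\log_{\frac e{e-1}}n+O(1)$, which allows any rounding. Let $q=1-(1-\frac1n)^n$ be the probability that a mutant differs from its parent. Then $q>\frac12$ and $q=(1-\frac1e)(1+O(\frac1n))$, so
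\begin{equation}
q^{-\lambda}=(1+o(1))\left(\frac e{e-1}\right)^{\lambda}=\Theta(n^c).
\label{eq:q}
\end{equation}

We use two textbook tools. The \emph{additive drift theorem}~\cite{HeY01} says that if a non-negative function of a finite Markov chain decreases by at least $\delta>0$ in expectation in every step in which it is positive, then the expected time until it is zero is at most its initial value divided by $\delta$. \emph{Wald's equation} says that if independent, identically distributed trials have finite expected length $\ell$ and success probability $p>0$, then the expected total length up to and including the first success is $\ell/p$. The length and the success of a trial may depend on each other.

\begin{lemma}
For every parent $x$, the following hold.
\begin{itemize}
\item[(a)] $E[\max\{z(Y)-z(x),0\}]\le q^{\lambda-1}$.
\item[(b)] Starting from $x$, the parent becomes $1^n$ after at most $3nz(x)/\lambda$ generations in expectation.
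\end{itemize}
\label{lem:return}
\end{lemma}
\begin{proof}
(a) The number of zeros can grow only if mutants $2,\dots,\lambda$ all differ from $x$, which has probability $q^{\lambda-1}$. It grows by at most the number of bits flipped in the first mutant. This number has mean $1$ and is independent of the other mutants.

(b) By~\eqref{eq:improve}, (a), and~\eqref{eq:q}, a positive number of zeros decreases in expectation by at least
\[
\frac{\lambda}{en+\lambda}-q^{\lambda-1}\ge(1-o(1))\frac{\lambda}{en}-O\left(\frac1n\right)\ge\frac{\lambda}{3n},
\]
where we used $\lambda=\Theta(\log n)$. Now apply the additive drift theorem.
\end{proof}

The next theorem improves~\cite[Theorem~10]{ZhengZCY21} by a factor of $n^2$.

\begin{theorem}
Let $\lambda=c\log_{\frac e{e-1}}n+O(1)$ for a constant $c\ge1$, and let $n$ be sufficiently large. In expectation, the \oclea finds the optimum of \omt after at most $\lambda nq^{-\lambda}+9n^2=O(n^{1+c}\log n)$ evaluations.
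\label{thm:comma}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:return}(b), the parent first equals $1^n$ after at most $3n^2/\lambda$ expected generations. Divide the rest of the run into \emph{cycles}. A cycle starts at $1^n$ and ends as soon as the parent has left $1^n$ and come back. The cycles are independent and identically distributed.

A generation leaves $1^n$ exactly when all mutants differ from $1^n$, which has probability $q^\lambda$. Given that it leaves, the expected number of zeros of the new parent is at most $q^{\lambda-1}/q^\lambda\le2$ by Lemma~\ref{lem:return}(a). By Lemma~\ref{lem:return}(b), the expected number $\ell$ of generations in a cycle thus satisfies
\begin{equation}
q^{-\lambda}\le\ell\le q^{-\lambda}+6n/\lambda.
\label{eq:length}
\end{equation}

Let $V\ne1^n$ be the parent in the last generation of a cycle. The cycle finds the optimum if and only if $V_1=0$. By symmetry, all positions of $V$ are equally likely to be zero, so this happens with probability
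\begin{equation}
p=\Pr[V_1=0]=\frac{E[z(V)]}{n}\ge\frac1n.
\label{eq:sym}
\end{equation}
By Wald's equation, the expected total number of generations is at most $3n^2/\lambda+\ell/p\le nq^{-\lambda}+9n^2/\lambda$.
\end{proof}

This completes the proofs of the two results of~\cite{ZhengZCY21}. A few more lines show that the last argument loses only lower-order terms.

\begin{theorem}
In the setting of Theorem~\ref{thm:comma}, the expected number of evaluations is $(1+o(1))\lambda n\left(\frac e{e-1}\right)^{\lambda}=\Theta(n^{1+c}\log n)$.
\label{thm:lower}
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:comma} and~\eqref{eq:q}, since $n^2=o(\lambda n^{1+c})$.

For the lower bound, start from any $x\ne1^n$, and let $V$ be the last parent before $1^n$ is reached. By~\eqref{eq:jump}, a generation whose parent has $a\ge1$ zeros contributes at most $(a-1)\lambda n^{-a}\le\lambda/n^2$ to $E[z(V)-1]$. Hence Lemma~\ref{lem:return}(b) gives $E[z(V)]\le1+3z(x)/n$.

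Apply this to the initial string. By the same symmetry as in~\eqref{eq:sym}, the first visit to $1^n$ yields the optimum with probability at most $4/n+2^{-n}$, where the second term accounts for starting at $1^n$. Next apply it to the first parent after leaving $1^n$, which has at most two zeros in expectation. This gives $p\le(1+6/n)/n$. The cycles are independent of the run before them, so by Wald's equation and~\eqref{eq:length}, the expected number of generations is at least
\[
\left(1-\frac4n-2^{-n}\right)\frac{\ell}{p}\ge(1-o(1))\,nq^{-\lambda}.
\qedhere
\]
\end{proof}

\section{Conclusion and Outlook}
\label{sec:con}
Both halves of the comparison in~\cite{ZhengZCY21} have the same explanation. When an algorithm with a moderate offspring size arrives at $1^n$, the first bit is among the last to be corrected with probability roughly $1/n$. The \oplea has at most one such attempt, so it fails with high probability, and this remains true for all $\lambda=n^{o(n)}$. The \oclea can repeat the attempt, and with $\lambda=\lceil\log_{\frac e{e-1}}n\rceil$ it succeeds after $\Theta(n^2\log n)$ expected evaluations.

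This runtime lies below the bound $O(n^3\log n)$ given for the compact genetic algorithm in~\cite[Theorem~12]{ZhengZCY21}, although that algorithm was the faster one in the experiments reported there. A tight analysis of it is a natural next step. It would also be interesting to see whether the potential of Theorem~\ref{thm:plus} extends to the general weights of~\cite{ZhengY23}, or to several time-linked positions.

\end{document}
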